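# A Local Test for Sequence-Independent Lifting and New Facets of 0−1 Mixed-Integer Bilinear Covering Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chung, Richard and Tawarmalani obtained facets of 0−1 mixed-integer bilinear covering sets by giving the variables of a cover their largest valid coefficients in a seed inequality and lifting the other variables independently. We show that subadditivity of a lifting function can be verified one variable at a time, provided the lifting function of the seed is subadditive on each half-line. This extends their theorem from one vector of cover coefficients to an explicit continuum. Under hypotheses weaker than theirs, we characterize all facets that lift the seed, and we give new facets in closed form. We also prove that a finite family of related valid inequalities has integrality gap at most 3/2 for nonnegative costs, whereas their three families leave gaps arbitrarily close to 2.

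## 1 Introduction and motivation

Many cutting planes for mixed-integer programs are derived from a single constraint by lifting. One fixes most variables, finds a strong *seed* inequality for the restriction, and then releases the fixed variables. If the lifting function is subadditive, the coefficients of these variables can be computed independently of each other [18, 16].

We study this question for the bilinear covering set
$$B=\Big\{(x,y)\in\{0,1\}^n\times[0,1]^n \;\Big|\; \sum_{j\in N}a_jx_jy_j\ge d\Big\},$$
where $N=\{1,\dots,n\}$, $a_j>0$ and $d>0$. Its subset $F=\{(x,y)\in B\mid y\le x\}$ is the fixed-charge single-node flow set without inflows. We write $PB$ and $PF$ for the convex hulls, $a(S)=\sum_{j\in S}a_j$, and $t^+=\max\{t,0\}$. Throughout, we make

**Assumption 1.** $a(N)-a_i\ge d$ *for all* $i\in N$.

Both polytopes are then full-dimensional [8, Proposition 2.1 and Lemma 4.3].

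Chung, Richard and Tawarmalani [8] derived three families of lifted inequalities for $PB$. Their central result, Theorem 3.14, gives each variable of a cover its largest valid coefficient, computes the resulting lifting function in closed form, and proves it subadditive. Their Theorem 3.20 reverses the order of lifting, and their Theorem 3.26 lifts clique inequalities approximately.

Related two-phase constructions exist for flow sets [10, 1], mixed knapsack sets [14], and sets defined by a concave function [17, 13]. Further families come from mingling [2, 3], from knapsack inequalities [11], and from approximate lifting functions [15]. To our knowledge, the subadditivity proofs in these works concern particular coefficients and rely on an explicit formula for the function. We need no such formula, and obtain the following results.

1. **A local test (Theorem 3.1).** Suppose the lifting function of a seed is subadditive on $\mathbb R_+$ and on $\mathbb R_-$. If it stays subadditive on a half-line when any one variable is released, then it stays so when all are released. For the seed of [8], we determine exactly which coefficients pass this test.

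2. **All liftings of the seed (Theorem 3.5).** If the continuous part of the seed has enough capacity, lifting is exact and sequence-independent for all cover coefficients that pass the test. Under an additional, sharp bound on the weights in the cover, this characterizes every facet that lifts the seed, sequentially or not. Both conditions follow from the hypotheses of [8, Theorem 3.14].

3. **New facets (Theorems 3.8 and 3.10).** We give closed-form facets that explain four inequalities listed in the appendix of [8] but missed by its three families. We also extend [8, Theorem 3.20].

4. **A guarantee below 2 (Theorem 4.3).** For nonnegative costs, a finite family of valid inequalities with non-maximal cover coefficients has integrality gap at most $3/2$. The three families of [8] leave gaps arbitrarily close to 2.

For comparison, knapsack cover inequalities and their flow versions have gap 2 [7, 6], and adding all inequalities of bounded pitch does not lower it [9]. Gap $1+\varepsilon$ is attainable with extended formulations built from the objective [5]. The family in item 4 is in the original space and does not depend on the objective.

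Section 2 sets up the lifting problem, and Section 3 proves the test and the facet results. Section 4 treats the flow set and the integrality gap. Section 5 concludes.

## 2 Basic polyhedral results

Let $(C',\{l\},M,T)$ be a partition of $N$ and let $C=C'\cup\{l\}$. We use the conditions

- (G1) $\mu:=a(C)-d>0$ and $\lambda:=a_l-\mu>0$,
- (G2) $a(T)>\lambda$,
- (G3) $a(T)\ge a_j-\mu$ for all $j\in C'$.

Theorem 3.14 of [8] assumes (G1), (G2) and

- (A2) $a_j\le a_l$ for all $j\in C'$.

These three conditions imply (G3).

Fix $(x_j,y_j)$ at $(1,1)$ for $j\in C'$ and at $(0,0)$ for $j\in M$. The seed inequality is
$$\lambda x_l+\sum_{j\in T}a_jy_j\ge\lambda. \tag{1}$$
The *lifting function* of an inequality assigns to $w$ the maximum of its right side minus its left side when $d$ is replaced by $d-w$. By [8, Proposition 3.8], under (G1) and (G2) the lifting function of (1) equals
$$h(w)=\max\big\{\min\{w+\mu,0\},\ \min\{w,\lambda\}\big\} \tag{2}$$
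for $w\ge-\mu-a(T)$, and $-\infty$ otherwise. We define $h$ by (2) on all of $\mathbb R$. It is nondecreasing, vanishes at 0, and is concave on each half-line. Hence it is subadditive on $\mathbb R_+$ and on $\mathbb R_-$.

An inequality *lifts* (1) if it reduces to (1) under the above fixing. We consider
$$\lambda x_l+\sum_{j\in C'}\gamma_jx_j+\sum_{j\in T}a_jy_j+\sum_{i\in M}(\alpha_ix_i+\beta_iy_i)\ge\lambda+\gamma(C'). \tag{3}$$
For $X\in\{B,F\}$, let $\Lambda_X$ be the set of vectors $(\gamma,\alpha,\beta)$ for which (3) is valid for $X$. The next lemma adapts the standard description of simultaneous lifting [19].

**Lemma 2.1.** *Assume (G1) and (G2). Inequality (3) is facet-defining for $\operatorname{conv}(X)$ if and only if $(\gamma,\alpha,\beta)$ is an extreme point of $\Lambda_X$. Every facet-defining inequality of $PB$ that lifts (1) has the form (3).*

*Proof.* With $x_M=y_M=0$, the following points belong to $F$ and satisfy (3) at equality:

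- (a) $x_C=\mathbf 1$, $y_C$ close to $\mathbf 1$, $x_T$ arbitrary, $y_T=0$;
- (b) $x_{C'}=y_{C'}=\mathbf 1$, $x_l=y_l=0$, $x_T=\mathbf 1$, $\sum_{j\in T}a_jy_j=\lambda$.

Suppose that (3) is valid but not facet-defining. Its face then satisfies an equation $\pi x+\rho y=\pi_0$ that is not a multiple of (3). The points (a) give $\pi_T=0$ and $\rho_C=0$. Since $0<\lambda<a(T)$, the points (b) give $\rho_T=\theta a_T$ for some $\theta$. Comparing (a) with (b) gives $\pi_l=\theta\lambda$. Subtracting $\theta$ times (3) leaves a nonzero equation
$$\sum_{j\in C'}\pi'_j(x_j-1)+\sum_{i\in M}(\pi'_ix_i+\rho'_iy_i)=0$$
on the face. As $\operatorname{conv}(X)$ is a polytope, small multiples of either sign can be added to (3) without losing validity. So $(\gamma,\alpha,\beta)$ is not extreme.

Conversely, if a facet-defining inequality (3) is the average of two valid inequalities of this form, both are multiples of it. The coefficient of $x_l$ shows that they are equal.

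Finally, a general lifting may also contain terms $\beta_j(y_j-1)$ for $j\in C'$. Validity at the points (a) gives $\beta_j\le0$. Facet-defining inequalities of $PB$ other than upper bounds have nonnegative coefficients [8, Proposition 2.2], so $\beta_j=0$. □

For $\gamma\in\mathbb R^{C'}$ define
$$P_\gamma(w)=\max_{S\subseteq C'}\big\{\gamma(S)+h(w-a(S))\big\}. \tag{4}$$
If $\gamma_j\le(a_j-\mu)^+=-h(-a_j)$ for all $j$, then $P_\gamma(0)=0$, because $h$ is subadditive on $\mathbb R_-$.

**Lemma 2.2.** *Assume (G1)–(G3) and $\gamma_j\le(a_j-\mu)^+$ for $j\in C'$. Then $P_\gamma$ is, on $\mathbb R_+$, the lifting function of (3) restricted to $x_M=y_M=0$.*

*Proof.* Group the solutions according to $S=\{j\in C'\mid x_j=0\}$. This shows that the lifting function is the maximum in (4) over those $S$ with $t:=w-a(S)\ge-\mu-a(T)$.

Let $S$ be an inclusion-minimal maximizer in (4). If $t<-\mu-a(T)$, then $S$ contains some $j$, and
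$$h(t+a_j)-h(t)\ge\min\{a_j,a(T)\}\ge\gamma_j.$$
Then $S\setminus\{j\}$ is also a maximizer, a contradiction. □

Problem (4) is a knapsack problem. For integer $a$ and $d$, it can be solved by tabulating the largest $\gamma(S)$ for each value of $a(S)$, in $O(nd)$ operations. We have no closed form for general $\gamma$, so subadditivity must be established without one.

## 3 Lifted inequalities

### 3.1 Subadditivity of lifting functions

The following theorem applies to any separable constraint and any separable inequality. The set $U_j$ records the effects of moving block $j$ of variables away from its fixed value. A pair $(u,v)\in U_j$ means that the left side of the constraint drops by $u$ and that of the inequality drops by $v$. If $\phi$ is the lifting function of the seed, then $\phi_I$ below is the lifting function after the blocks in $I$ are released.

**Theorem 3.1.** *Let $\phi:\mathbb R\to\mathbb R\cup\{-\infty\}$ be bounded above and subadditive on $\mathbb R_+$ and on $\mathbb R_-$. Let $U_j\subseteq\mathbb R^2$, $j\in J$, be finitely many bounded sets containing the origin. For $I\subseteq J$ define*
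$$\phi_I(w)=\sup\Big\{\phi\Big(w-\sum_{j\in I}u_j\Big)+\sum_{j\in I}v_j\;\Big|\;(u_j,v_j)\in U_j,\ j\in I\Big\}.$$
*Then all functions $\phi_I$ are subadditive on $\mathbb R_+$ if and only if all functions $\phi_{\{j\}}$ are. The same holds for $\mathbb R_-$.*

*Proof.* Only sufficiency needs proof. Let $I=\{1,\dots,m\}$, $w_1,w_2\ge0$ and $(u_j,v_j)\in U_j$. Put $t=w_1+w_2-\sum_ju_j$. It suffices to show that
$$\phi_I(w_1)+\phi_I(w_2)\ge\phi(t)+\sum_jv_j. \tag{5}$$
For $k=0,\dots,m$ let $r_k=w_1-\sum_{j\le k}u_j$, so that $w_2-\sum_{j>k}u_j=t-r_k$. Let $E$ be the closed interval with endpoints $0$ and $t$.

Suppose first that $r_k\in E$ for some $k$. Use the blocks $j\le k$ for $w_1$ and the others for $w_2$. The left side of (5) is then at least $\phi(r_k)+\phi(t-r_k)+\sum_jv_j$. Since $r_k$ and $t-r_k$ lie on the same half-line, (5) follows.

Suppose now that no $r_k$ lies in $E$. Since $r_0\ge0$ and $r_m=t-w_2\le t$, the point $r_0$ is above $E$ and $r_m$ is below $E$. Hence, for some $k$, $r_{k-1}$ is above $E$ and $r_k$ is below $E$. The numbers $p=r_{k-1}$ and $q=t-r_k$ are positive, and $p+q=t+u_k$. Moreover,
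$$\phi_I(w_1)\ge\sum_{j<k}v_j+\phi_{\{k\}}(p),\qquad \phi_I(w_2)\ge\sum_{j>k}v_j+\phi_{\{k\}}(q).$$
By hypothesis, $\phi_{\{k\}}(p)+\phi_{\{k\}}(q)\ge\phi_{\{k\}}(t+u_k)\ge\phi(t)+v_k$. This gives (5).

For $\mathbb R_-$, replace $\phi(w)$ by $\phi(-w)$ and $u_j$ by $-u_j$. □

We now carry out the one-variable test for the seed (1).

**Definition 3.2.** *Given $\lambda,\mu>0$, a number $\gamma\le(a-\mu)^+$ is* admissible *for the weight $a>0$ if*
$$\gamma\le\lambda,\qquad\text{or}\qquad\gamma=a-\mu,\qquad\text{or}\qquad a-2\mu\le\gamma\le2\lambda.$$
*A vector $\gamma\in\mathbb R^{C'}$ is admissible if each $\gamma_j$ is admissible for $a_j$.*

**Proposition 3.3.** *Let $\gamma\le(a-\mu)^+$. The function $p(w)=\max\{h(w),\gamma+h(w-a)\}$ is subadditive on $\mathbb R_+$ if and only if $\gamma$ is admissible for $a$. All numbers $\gamma\le(a-\mu)^+$ are admissible if and only if $a\le\lambda+\mu+\min\{\lambda,\mu\}$.*

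*Proof.* If $\gamma\le0$, then $p=h$. Let $\gamma>0$ and $\nu=a-\mu-\gamma\ge0$. By (2), for $w\ge0$,
$$p(w)=\max\big\{\min\{w,\lambda\},\ \min\{w-\nu,\gamma\},\ \min\{w-\nu-\mu,\gamma+\lambda\}\big\}. \tag{6}$$
This is a continuous function with slopes 1 and 0, with $p(0)=0$ and maximum $\gamma+\lambda$.

As in [8, Theorem 3.4], few pairs need to be checked. The quantity $p(w_1)+p(w_2)-p(w_1+w_2)$ does not increase when one argument moves left along a rising piece or right along a flat piece. It is nonnegative when one argument is zero or maximizes $p$. So we may assume that both arguments are *corners*, that is, right endpoints of bounded flat pieces.

If $\gamma\le\lambda$ or $\nu=0$, there is one corner, where $p$ equals $\max\{\gamma,\lambda\}$. Twice this value is at least the maximum of $p$, so $p$ is subadditive.

If $\gamma>\lambda$ and $\nu>0$, the corners are $\lambda+\nu$ and $a$, with values $\lambda$ and $\gamma$. For a pair containing $a$, the values sum to at least $\gamma+\lambda$. Thus $p$ is subadditive if and only if $p(2\lambda+2\nu)\le2\lambda$. By (6), this means $\gamma\le2\lambda$ and $\nu\le\mu$, which is the third alternative of Definition 3.2.

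For the last statement, we need the open interval $(\lambda,a-\mu)$ to lie in $[a-2\mu,2\lambda]$. This holds exactly when $a\le\lambda+2\mu$ and $a\le2\lambda+\mu$. □

Theorem 3.1 with $\phi=h$ and $U_j=\{(0,0),(a_j,\gamma_j)\}$ now gives the following.

**Corollary 3.4.** *If $\gamma$ is admissible, then $P_\gamma$ is subadditive on $\mathbb R_+$.*

### 3.2 Generalized lifted bilinear cover inequalities

Let $\Pi$ be the set of vectors $(\gamma,\alpha,\beta)$ that satisfy
$$\gamma_j\le(a_j-\mu)^+\qquad j\in C', \tag{7}$$
$$\beta_i\ge0\qquad i\in M, \tag{8}$$
$$\alpha_i+\beta_i\frac{w}{a_i}\ge\gamma(S)+h(w-a(S))\qquad i\in M,\ S\subseteq C',\ w\in[0,a_i]. \tag{9}$$
In (9), only $w\in\{0,a_i,a(S)-\mu,a(S)+\lambda\}$ matters, so $\Pi$ is a polyhedron. Each constraint involves at most one index of $M$. In contrast, the description of all liftings of a minimal knapsack cover by Balas and Zemel [4] has constraints for subsets of the lifted variables.

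For fixed $\gamma$ and $i$, constraints (8) and (9) define a polyhedron in the plane. We denote its vertex set by $V_i(\gamma)$. As in [8], it consists of $(P_\gamma(a_i),0)$ and the (intercept, slope) pairs of the affine pieces of the concave envelope of $y\mapsto P_\gamma(a_iy)$ on $[0,1]$.

**Theorem 3.5.** *Assume (G1)–(G3).*

*(i) Let $\gamma$ be admissible. Then (3) is valid for $PB$ if and only if $(\gamma,\alpha,\beta)\in\Pi$. If this vector is a vertex of $\Pi$, then (3) is facet-defining.*

*(ii) Suppose that*
$$a_j\le a_l+\min\{\lambda,\mu\}\qquad\text{for all }j\in C'. \tag{10}$$
*Then $\Lambda_B=\Pi$. The facet-defining inequalities of $PB$ that lift (1) are exactly the inequalities (3) given by the vertices of $\Pi$.*

*(iii) If (10) fails, then $M$ can be replaced by two items so that $\Lambda_B\neq\Pi$.*

*Proof.* We first show that $\Lambda_B\subseteq\Pi$. For $j\in C'$, consider the solution that uses $C\setminus\{j\}$ fully, takes $(a_j-\mu)^+$ units from $T$, and uses nothing else. It exists by (G3), and validity at this point is (7). Next, set $(x_i,y_i)$ to $(0,1)$ or to $(1,w/a_i)$, and set the other variables in $M$ to zero. Lemma 2.2 then gives (8) and (9).

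(i) Let $(\gamma,\alpha,\beta)\in\Pi$ with $\gamma$ admissible, and let $(x,y)\in B$. Then
$$\lambda(1-x_l)+\sum_{j\in C'}\gamma_j(1-x_j)-\sum_{j\in T}a_jy_j\le P_\gamma\Big(\sum_{i\in M}a_ix_iy_i\Big)\le\sum_{i\in M}P_\gamma(a_ix_iy_i)\le\sum_{i\in M}(\alpha_ix_i+\beta_iy_i).$$
The first step uses Lemma 2.2, the second uses Corollary 3.4, and the third uses (8), (9) and $P_\gamma(0)=0$. So (3) is valid. A vertex of $\Pi$ that lies in $\Lambda_B\subseteq\Pi$ is extreme in $\Lambda_B$, and Lemma 2.1 applies.

(ii) Since $a_l=\lambda+\mu$, Proposition 3.3 shows that every $\gamma$ satisfying (7) is admissible. Hence $\Lambda_B=\Pi$ by (i), and Lemma 2.1 gives the second claim.

(iii) Let $j$ violate (10). Choose an inadmissible $\gamma_j\le a_j-\mu$ and set the other components of $\gamma$ to zero. Then $P_\gamma$ is the function $p$ of Proposition 3.3, so $P_\gamma(w_1+w_2)>P_\gamma(w_1)+P_\gamma(w_2)$ for some $w_1,w_2>0$. Let $M$ consist of two items with weights $w_1,w_2$ and coefficients $(P_\gamma(w_1),0)$ and $(P_\gamma(w_2),0)$. The resulting vector lies in $\Pi$, but (3) is not valid, by Lemma 2.2. □

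**Corollary 3.6.** *Assume (G1)–(G3), and let $M_0\subseteq M$. Suppose that $\gamma$ is admissible and that $(\gamma,\alpha_{M_0},\beta_{M_0})$ is a vertex of the system (7)–(9) written for $M_0$. Then (3) is facet-defining for $PB$ for every choice of $(\alpha_i,\beta_i)\in V_i(\gamma)$, $i\in M\setminus M_0$.*

*Proof.* The tight constraints determine $(\gamma,\alpha_{M_0},\beta_{M_0})$, and then each remaining pair. So the vector is a vertex of $\Pi$. □

Theorem 3.14 of [8] is the case $M_0=\emptyset$, $\gamma_j=(a_j-\mu)^+$. Even under (A2), the polyhedron $\Pi$ can have other vertices.

**Example 3.7.** Let $a=(6,6,10,10,17)$, $d=20$ and $(C',\{l\},M,T)=(\{1,2\},\{3\},\{5\},\{4\})$. Then $\lambda=8$, $\mu=2$, and (A2) holds. The vector with $\gamma=(3,3)$ and $(\alpha_5,\beta_5)=(11,0)$ lies in $\Pi$. It is determined by (8) and by (9) for $w=17$ and $S=\{1\},\{2\},\{1,2\}$. Hence
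$$3x_1+3x_2+8x_3+10y_4+11x_5\ge14$$
is facet-defining. No order of sequential lifting produces it from this seed, since the first pair lifted would receive $\gamma_j=4$ or $(\alpha_5,\beta_5)\in\{(8,0),(0,17)\}$.

### 3.3 Tilted bilinear cover inequalities

We next give vertices of $\Pi$ in closed form. They differ from those of [8] when (A2) fails. The coefficients of the items heavier than $l$ are placed on a line, whose slope is determined by one item $k\in M$.

**Theorem 3.8.** *Assume (G1)–(G3), and let $k\in M$ satisfy $a_k\ge a_j-\mu$ for all $j\in C$. Define*
$$e_j=\min\{\lambda,a_j-\mu\},\qquad u=\max\Big\{0,\ \max_{j\in C'}\min\big\{e_j,\ a_k-\max\{a_j,a_l\}\big\}\Big\},\qquad\sigma=\frac{u}{u+\mu}.$$
*Suppose that $u=0$, or that $a_j\le a_l+\mu+u$ for all $j\in C'$. Let*
$$\gamma_j=\begin{cases}(a_j-\mu)^+&\text{if }a_j\le a_l,\\ \lambda+\sigma(a_j-a_l)&\text{if }a_j>a_l,\end{cases}\qquad(\alpha_k,\beta_k)=\big((1-\sigma)\lambda,\ \sigma a_k\big). \tag{11}$$
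*Then (3) is facet-defining for $PB$ for every choice of $(\alpha_i,\beta_i)\in V_i(\gamma)$, $i\in M\setminus\{k\}$.*

*Proof.* We apply Corollary 3.6 with $M_0=\{k\}$. Note that $0\le u\le\lambda$, $\mu=(1-\sigma)(u+\mu)$ and $\sigma\mu=(1-\sigma)u$. Constraints (7) and (8) clearly hold.

*Admissibility.* If $a_j\le a_l$ or $u=0$, then $\gamma_j\le\lambda$. Otherwise $a_j-a_l\le u+\mu$. This gives $\gamma_j\le\lambda+u\le2\lambda$ and $a_j-\gamma_j=\mu+(1-\sigma)(a_j-a_l)\le2\mu$.

*Feasibility.* Let $S\subseteq C'$, $w\in[0,a_k]$ and $t=w-a(S)$. Items with $a_j\le\mu$ have $\gamma_j=0$, and deleting them from $S$ does not decrease the right side of (9). So assume that $S$ contains none. Then $\gamma_j-\sigma a_j=(1-\sigma)(e_j-u)$ for $j\in S$, and (9) reads
$$\sum_{j\in S}(e_j-u)+\eta(t)\le\lambda,\qquad\text{where }\eta(t)=\frac{h(t)-\sigma t}{1-\sigma}. \tag{12}$$
We use two bounds on $\eta$:
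$$\eta(t)\le\max\{u,\min\{t,\lambda\}\},\qquad\eta(t)\le t+\mu+u.$$
The first holds because $\eta\le\eta(-\mu)=u$ on $\mathbb R_-$ and $\eta(t)\le\min\{t,\lambda\}$ on $\mathbb R_+$. The second follows from $h(t)\le t+\mu$.

Let $S^+=\{j\in S\mid e_j>u\}$. If $S^+=\emptyset$, the first bound gives (12). Otherwise pick $j\in S^+$. The definition of $u$ gives $a_k\le\max\{a_j,a_l\}+u=a_j+\lambda-e_j+u$. Therefore
$$t\le\lambda-(e_j-u)-a(S^+\setminus\{j\}).$$
If $S^+=\{j\}$, both $t$ and $u$ are at most $\lambda-(e_j-u)$, and the first bound gives (12). If $|S^+|\ge2$, use $a_i\ge(e_i-u)+\mu+u$ for $i\in S^+\setminus\{j\}$. This yields $t+\mu+u\le\lambda-\sum_{i\in S^+}(e_i-u)$, and the second bound gives (12).

*Extremality.* Let $(\gamma',\alpha_k',\sigma'a_k)$ satisfy at equality every constraint that is tight at (11). We use three kinds of tight constraints.

- Constraint (7) for $a_j\le a_l$ gives $\gamma'_j=\gamma_j$.
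- Constraint (9) for $S=\emptyset$ and $w=\lambda$ gives $\alpha'_k=(1-\sigma')\lambda$.
- Constraint (9) for $S=\{j\}$ and $w=a_j-\mu$, where $a_j>a_l$, gives $\gamma'_j=\lambda+\sigma'(a_j-a_l)$.

It remains to show that $\sigma'=\sigma$. If $u=0$, this follows from (8). If $u>0$, let $j$ attain the maximum defining $u$. Take $S=\{j\}$ and $w=\max\{a_j,a_l\}+u\le a_k$. Then $t=\lambda-e_j+u\in(0,\lambda]$, so $\eta(t)=t$ and (12) is tight. Substituting the expressions above into this constraint gives $u=\sigma'(u+\mu)$. □

**Example 3.9.** Example 2.6 of [8] has $a=(19,17,15,10)$ and $d=20$. Theorem 3.8 produces the following inequalities, numbered (3), (5), (6) and (8) in the computer-generated list in the appendix of [8].

| $C'$ | $l$ | $k$ | $T$ | $\sigma$ | Inequality after scaling |
|---|---|---|---|---|---|
| $\{3\}$ | 4 | 1 | $\{2\}$ | $4/9$ | $25x_1+65x_3+45x_4+76y_1+153y_2\ge110$ |
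| $\{3\}$ | 4 | 2 | $\{1\}$ | $2/7$ | $25x_2+45x_3+35x_4+133y_1+34y_2\ge80$ |
| $\{2\}$ | 4 | 1 | $\{3\}$ | $2/9$ | $21x_1+41x_2+27x_4+38y_1+135y_3\ge68$ |
| $\{2\}$ | 3 | 1 | $\{4\}$ | $1/7$ | $18x_1+23x_2+21x_3+19y_1+70y_4\ge44$ |

None belongs to the three families of [8]. In Theorems 3.14 and 3.20 there, the only index without an $x$-term would have to form $T$. This fixes the scaling, and the right side would be an integer. Instead, it is $110/9$, $80/7$, $68/9$ and $44/7$, respectively. A lifted clique inequality has two indices with equal $x$-coefficients and no $y$-term, which also fails here.

### 3.4 Generalized lifted reverse bilinear cover inequalities

We now prescribe the coefficients on $M$ and lift the variables of $C'$ last. Let $\bar h$ be the function (2) with $\lambda$ and $\mu$ interchanged, so that $h(-t)=\bar h(t)-t$. For $\alpha\in\mathbb R^M$ put
$$\bar P(w)=\max_{S\subseteq M}\big\{a(S)-\alpha(S)+\bar h(w-a(S))\big\}=w+\max_{S\subseteq M}\big\{h(a(S)-w)-\alpha(S)\big\}. \tag{13}$$

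**Theorem 3.10.** *Assume (G1) and (G2). For $i\in M$, suppose that $\beta_i=0$, that $\alpha_i\le\min\{a_i,a(T)\}$, and that $a_i-\alpha_i$ is admissible for $a_i$ with $\lambda$ and $\mu$ interchanged.*

*(i) Inequality (3) is valid for $PB$ if and only if $\gamma_j\le a_j-\bar P(a_j)$ for all $j\in C'$.*

*(ii) Let $C_1\subseteq C'$, and suppose that (3) is facet-defining for the restriction $x_{C_1}=y_{C_1}=\mathbf 1$. If $\gamma_j=a_j-\bar P(a_j)$ for $j\in C_1$, then (3) is facet-defining for $PB$.*

*Proof.* (i) The function $\bar P$ has the form (4), so it vanishes at 0 and is subadditive on $\mathbb R_+$ by Corollary 3.4. For $(x,y)\in B$ let $J=\{j\in C'\mid x_j=0\}$ and $S=\{i\in M\mid x_i=1\}$. If the bounds on $\gamma$ hold, then
$$\lambda(1-x_l)-\sum_{j\in T}a_jy_j\le h(a(S)-a(J))\le\alpha(S)+\bar P(a(J))-a(J)\le\alpha(S)-\gamma(J),$$
which is (3).

Conversely, let $j\in C'$, let $S$ be an inclusion-maximal maximizer in (13) for $w=a_j$, and put $t=a(S)-a_j$. If $t<-\mu-a(T)$, then $S\ne M$ by Assumption 1. Adding $i\in M\setminus S$ would change the objective by at least $\min\{a_i,a(T)\}-\alpha_i\ge0$, a contradiction. So the lifting function of (1) equals $h(t)$ at $t$. Validity then requires $\gamma_j\le\alpha(S)-h(t)=a_j-\bar P(a_j)$.

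(ii) The restriction satisfies Assumption 1 and has the same $\lambda,\mu,M,T$. Applying (i) first to it and then to $B$ shows that (3) is valid. Suppose its coefficient vector is the average of two points of $\Lambda_B$. By Lemma 2.1 for the restriction, they agree outside $C_1$. By (i), they also agree on $C_1$. Lemma 2.1 finishes the proof. □

Theorem 3.20 of [8] is the case $\alpha_i=\min\{a_i,\lambda\}$, $C_1=C'$.

For another case, suppose that $a(T)\ge2\lambda$, that $k\in C'$ has $\mu<a_k\le a_l$, and that $a_i\le a_k+a_l$ for all $i\in M$. Let $\gamma_k=a_k-\mu$, let $p$ be the function (6) for $(a_k,\gamma_k)$, and set $\alpha_i=p(a_i)$. Then $\alpha_i\le2\lambda$ and $a_i-\alpha_i\le2\mu$, so the hypotheses on $M$ hold. Corollary 3.6 supplies the restricted facet for $C_1=C'\setminus\{k\}$. Thus lifting in the order $k$, $M$, $C'\setminus\{k\}$ is sequence-independent within each of the three phases.

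## 4 Relations to the flow model and strength of the relaxation

### 4.1 Facets of the flow set

**Proposition 4.1.** *Assume (G1)–(G3), and let $(\gamma,\alpha,\beta)\in\Pi$ with $\gamma$ admissible. If this vector is determined by its tight constraints of types (7) and (9), then (3) is facet-defining for $PF$.*

*Proof.* The inequality is valid because $F\subseteq B$. The points used to derive (7) and (9) can be taken in $F$, by setting $y_j=0$ whenever $x_j=0$. So these constraints hold on $\Lambda_F$, and the vector is extreme in $\Lambda_F$. Now apply Lemma 2.1. □

In particular, Theorem 3.8 gives facets of $PF$ when $u>0$ and the pairs for $M\setminus\{k\}$ come from pieces of the concave envelopes.

### 4.2 Integrality gap

For validity alone, the items $l$ and $T$ are not needed. Let $C'\subseteq N$ satisfy $\lambda=d-a(C')>0$, choose any $\mu>0$, and let $\gamma$ be admissible. Then
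$$\sum_{j\in C'}\gamma_jx_j+\sum_{i\notin C'}(\alpha_ix_i+\beta_iy_i)\ge\lambda+\gamma(C'),\qquad(\alpha_i,\beta_i)\in V_i(\gamma), \tag{14}$$
is valid for $B$. Indeed, let $S=\{j\in C'\mid x_j=0\}$. Then $\sum_{i\notin C'}a_ix_iy_i\ge\lambda+a(S)$. By Corollary 3.4, the second sum in (14) is at least $P_\gamma(\lambda+a(S))\ge\lambda+\gamma(S)$.

We need only two types of these inequalities. For $r>0$ and $0\le\tau\le r/2$, put
$$g_{r,\tau}(w)=\min\{w,\tau\}+\min\{\tau,(w-r+\tau)^+\}.$$
Let $D\subseteq N$ with $r=d-a(D)>0$.

- **Type 0.** Take $C'=D$ and $\gamma=0$. Then $P_\gamma(w)=\min\{w,r\}=g_{r,r/2}(w)$.
- **Type 1.** Take $C'=D\cup\{k\}$, where $k\notin D$ and $r/2<a_k<r$. Let $\gamma_k=\lambda=r-a_k$, $\gamma_D=0$ and $\mu=a_k-\lambda$. Then $P_\gamma=g_{r,\lambda}$.

Type 0 gives the inequalities used in [6]. The function of type 1 is a truncated mixed-integer rounding function, and such functions have been used before to lift knapsack cover inequalities [12]. Our contribution here is the bound on the gap. We do not claim that these inequalities are always facets.

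Let $R$ be the polytope of points in $[0,1]^{2n}$ that satisfy all inequalities of types 0 and 1. We write $\hat g^{\,i}$ for the concave envelope of a function $g$ on $[0,a_i]$. Given $(x,y)$, let $w_i=a_i\min\{1,y_i/x_i\}$ if $x_i>0$, and $w_i=a_i$ otherwise.

**Lemma 4.2.** *Let $(x,y)\in R$ and $r=d-a(D)>0$. For every $\tau\in[0,r/2]$,*
$$\sum_{i\notin D}x_i\,\hat g^{\,i}_{r,\tau}(w_i)\ge2\tau=g_{r,\tau}(r). \tag{15}$$

*Proof.* In (14), the term of $i$ can be made equal to $x_i\hat P^{\,i}_\gamma(w_i)$. If $y_i\ge x_i$, choose $(P_\gamma(a_i),0)$. Otherwise choose a piece of the envelope at $w_i$.

Let $\Delta(\tau)$ be the left side of (15) minus $2\tau$. Then $\Delta(0)=0$, and type 0 gives $\Delta(r/2)\ge0$. With $A_i=\min\{a_i,r\}$ and $v_i=\min\{w_i,r\}$, we have
$$\hat g^{\,i}_{r,\tau}(w_i)=\begin{cases}\min\{v_i,\tau\}&\text{if }A_i\le r-\tau,\\[2pt] \min\Big\{v_i,\ v_i-\dfrac{(r-2\tau)(v_i-\tau)}{A_i-\tau}\Big\}&\text{if }A_i>r-\tau.\end{cases}$$
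This is continuous in $\tau$. In the second case, the fraction equals an affine function of $\tau$ plus $(2A_i-r)(A_i-v_i)/(A_i-\tau)$, so it is convex. Hence the expression is concave near any $\tau\in(0,r/2)$ with $A_i\ne r-\tau$. It is constant near any such $\tau$ that exceeds $v_i$, whether or not $A_i=r-\tau$.

Suppose that $\min\Delta<0$, and let $\tau\in(0,r/2)$ be the smallest minimizer. Then $\Delta$ is not concave near $\tau$. So some $k\notin D$ has $a_k=r-\tau$ and $w_k\ge\tau$, and its term in (15) is $\tau x_k$. The type 1 inequalities for $D$ and $k$ give $\Delta(\tau)\ge0$, a contradiction. □

**Theorem 4.3.** *For all $b,c\in\mathbb R^n_+$,*
$$\min_{(x,y)\in F}(bx+cy)=\min_{(x,y)\in B}(bx+cy)\le\frac32\min_{(x,y)\in R}(bx+cy).$$

*Proof.* The equality follows by replacing $y_j$ with $x_jy_j$. We may assume that the common value is positive, and scale it to 3. Given $(x,y)\in R$, we show that $bx+cy\ge2$.

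*Step 1: bounds from greedy solutions.* Call item $j$ *cheap* if $b_j\le1$, and *expensive* otherwise. Number the cheap items $1,\dots,m$ in nondecreasing order of $s_j=(b_j+c_j)/a_j$. Let $s_0=0$, and let $s_{m+1}\ge s_m$ be a large number. For $k=0,\dots,m$ put $D_k=\{1,\dots,k\}$, $r_k=d-a(D_k)$ and $\kappa_k=s_{k+1}-s_k$. Let $K=\{k\mid r_k>0\}$ and
$$t(w)=\sum_{k\in K}\kappa_k(r_k-w)^+,\qquad w\ge0.$$
We take $s_{m+1}$ so large that $t(w)\ge2$ for every $w\in\{0,a_1,\dots,a_n\}$ with $w<r_m$.

For $w\ge r_m$, the value $t(w)$ is the cost, at unit prices $s_j$, of supplying $(d-w)^+$ from the cheap items in order. At most one item is used partially, so the true cost is at most $t(w)+1$. It is exactly $t(w)$ if $w=r_k$. For an expensive item $i$, write $f_i(w)=b_i+c_iw/a_i$. Since every solution costs at least 3,
$$t(0)\ge2,\qquad f_i(a_i)\ge2-t(a_i),\qquad f_i(r_k)\ge3-t(r_k)\ \text{ for }k\in K,\ r_k\le a_i. \tag{16}$$

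*Step 2: a combination of the inequalities (15).* Since $t(d)=0$, there is $q\in(0,d)$ with $t(q)=1$. Let $\tau_k=\min\{(r_k-q)^+,r_k/2\}$ and $\theta\in[0,1]$. For $k\in K$, give weight $(1-\theta)\kappa_k$ to $g_{r_k,r_k/2}$ and weight $\theta\kappa_k$ to $g_{r_k,\tau_k}$. Let $G$ be the weighted sum of these functions.

For $\theta=0$ we have $G(q)=t(0)-t(q)\ge1$. For $\theta=1$ we have $G(q)\le t(q)=1$, because $g_{r_k,\tau_k}(q)\le(r_k-q)^+$. Fix $\theta$ so that $G(q)=1$.

Each function $g$ with index $k$ satisfies $g(w)=g(r_k)-(r_k-w)^+$ for $w\ge q$. Hence the weighted sum of the values $g(r_k)$ is $G(q)+t(q)=2$, and $G(w)=2-t(w)$ for $w\ge q$.

Add the inequalities (15) for $D=D_k$ with these weights. The right side is 2. It remains to show that each item $i$ contributes at most $b_ix_i+c_iy_i$ to the left side.

*Step 3: cheap items.* A cheap item $j$ occurs only for $k<j$, with total weight at most $s_j$. Each envelope satisfies $\hat g^{\,j}(w)\le w$. So the contribution is at most $s_jx_jw_j=(b_j+c_j)\min\{x_j,y_j\}$.

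*Step 4: expensive items.* Let $E$ be the weighted sum of the envelopes $\hat g^{\,i}$. Since $x_if_i(w_i)\le b_ix_i+c_iy_i$, it suffices to prove that $E\le f_i$ on $[0,a_i]$. If $a_i\le q$, then $E\le G(q)=1<b_i$. So assume that $a_i>q$.

Each summand $g$ is concave, except for $g_{r_k,\tau_k}$ with $q<r_k<2q$. In that case $g(q)=\tau_k<q$. Its envelope equals $g$ on $[0,\tau_k]$, is affine from $\tau_k$ to $\min\{a_i,r_k\}$, and is constant afterwards. In all cases $\hat g^{\,i}\le g+g(q)$, so $E\le G+1$. By (16),
$$E(a_i)=G(a_i)\le f_i(a_i),\qquad E(r_k)\le3-t(r_k)\le f_i(r_k)\quad\text{for }q<r_k<a_i.$$
Let $z$ be the smallest of $a_i$ and these $r_k$. The function $E$ has no other breakpoints above $q$, so $E\le f_i$ on $[z,a_i]$.

Each envelope is affine on $[q,z]$. Its affine extension has nonnegative slope and takes the value $g(q)$ at $\tau_k$ or at $q$. So the extension is at most $g(q)$ at 0. Consequently, the affine extension of $E$ from $[q,z]$ is at most $G(q)=1<f_i(0)$ at 0, and at most $f_i(z)$ at $z$. It majorizes the concave function $E$, so $E\le f_i$ on $[0,z]$ as well. □

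Taking $c=0$ and $y=\mathbf 1$ gives the same bound for the minimum knapsack problem, using only the inequalities with $(\alpha_i,\beta_i)=(P_\gamma(a_i),0)$. The families of [8] do not achieve it.

**Proposition 4.4.** *There are instances with nonnegative costs on which the relaxation defined by the bounds and all inequalities of [8, Theorems 3.14, 3.20 and 3.26] has integrality gap arbitrarily close to 2 or larger.*

*Proof.* Let $m\ge4$ and $d=m^3+m+1$. Take $m$ *small* items of weight $m$, an item $p$ of weight $m^3$, and an item $q$ of weight $d$. Their costs $b$ are $1$, $0$ and $2$, respectively, and $c=0$. Assumption 1 holds and the optimum is 2.

Let $x=y$ equal $1/(m-1)$ on the small items, $1$ on $p$, and $2/m$ on $q$. The cost of this point tends to 1 as $m$ grows. We show that it satisfies the three families.

Theorem 3.26 of [8] requires a set whose weight is at least $d$ after deleting any one item, and less than $d$ after deleting any two. The first property forces it to contain $p$, $q$ and two small items. The second property then fails. So this family is empty.

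At $x=y$, an inequality of the other two families reads
$$\lambda+\sum_{j\in C'}\gamma_j(1-x_j)\le\sum_{i\notin C'}\pi_ix_i, \tag{17}$$
where $0\le\gamma_j\le a_j$, $\pi_i\ge\min\{a_i,\lambda\}$ and $q\notin C'$.

Suppose that $p\notin C'$. The left side of (17) is at most $\lambda+m^2$, and $\lambda\ge m^3-m^2$. Item $p$ contributes at least $\lambda-m-1$ to the right side. Item $q$ contributes at least $2\lambda/m\ge m^2+m+1$. So (17) holds.

Suppose that $p\in C'$. Then $C'$ contains at most one small item, and the left side is at most $m+1$. If $q\in T$, it contributes $2d/m\ge m+1$. Otherwise $\pi_q=\lambda$. In Theorem 3.20 of [8] this holds because $q\in M\cup\{l\}$, and in Theorem 3.14 because (A2) forces $l=q$. Validity at the solution that uses only $q$ then gives $\gamma=0$. Now either $\lambda=m+1$ and the small items contribute at least $m^2/(m-1)\ge m+1$, or $\lambda=1$ and they contribute at least 1. □

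On these instances, the type 1 inequality with $D=\{p\}$ and $k$ a small item is $\sum_{j\text{ small}}x_j+2x_q\ge2$, which closes the gap.

## 5 Discussion and Conclusion

Sequence-independent lifting of bilinear covers does not require the cover coefficients to be maximal. It is enough that each coefficient passes an explicit one-variable test. Under (G1)–(G3) and (10), every valid coefficient passes, and one polyhedron with no constraint linking two indices of $M$ describes all liftings of the seed. Since Theorem 3.1 uses only separability, it can also be applied to other seeds whose lifting functions are subadditive on each half-line.

Several questions remain open. The system defining $\Pi$ has exponentially many constraints, and we have given only some of its vertices in closed form. We have not addressed separation. Finally, Theorem 4.3 uses at most one nonzero cover coefficient, and we do not know the exact gap of the full family (14).
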